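\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sh}{\mathcal{S}}

\title{\LARGE Supermodularity and the Limits of\\ Shill-Proof Market Clearing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The Vickrey-Clarke-Groves (VCG) mechanism resists shill bidding when the market objective is supermodular. We ask whether a truthful mechanism that always meets the demand can resist it in other markets by giving up efficiency. Consider a compact convex feasible set with a fixed total demand, and separable convex bids with marginal costs in $[1,H]$. If the set is a base polytope, VCG is efficient and shill-proof. We prove that otherwise every anonymous, individually rational, shill-proof mechanism, randomized or not, has a worst-case cost of $\Omega(H)$ times the optimum. Up to a constant depending on the market, this is the guarantee of a dispatch that ignores prices. With block bids and uncapped prices, no deterministic, individually rational, shill-proof mechanism that pays only accepted bids can meet the demand exactly on all profiles without a pivotal bidder. In contrast, if bids are tied to registered units and no firm is pivotal, a weighted VCG mechanism is shill-proof under arbitrary constraints. Its loss is bounded in terms of the supermodularity ratio and the number of units per firm. A variant answers an open question of Iwasaki, Kempe, Salek and Yokoo on hiring a team.
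\end{abstract}

\section{Introduction}

An electricity market has to clear. A seller of ordinary goods may leave some of them unsold in order to discourage manipulation, but a system operator must buy the power that is consumed, and it must respect the limits of the grid in doing so. This paper studies how that obligation restricts the design of mechanisms that resist shill bidding, that is, bidding under several identities.

The Vickrey-Clarke-Groves (VCG) mechanism has been proposed for these markets because it is efficient and makes truthful bidding a dominant strategy~\cite{xu}. Its exposure to shill bidding is well known~\cite{yokoo,ausubel}. The exposure disappears if the market objective is supermodular, which holds for convex bids and polymatroid-type constraints~\cite{kswk}. Meshed networks and block bids generally violate these conditions. For such markets, Karaca and Kamgarpour~\cite{kk} introduced the supermodularity ratio and used it to bound the profit from shill bidding and collusion under VCG. Their bound is positive when the ratio is below one, and it concerns a single mechanism. It leaves open whether another truthful mechanism can remove the profit at a moderate cost.

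Earlier results do not decide this question. Full efficiency is incompatible with shill-proofness in combinatorial auctions~\cite{yokoo} and in path auctions~\cite{du}. Core-selecting mechanisms retain efficiency and give up truthfulness~\cite{day,kkcore}. The efficiency bound in~\cite{iwasaki10} is for deterministic forward auctions, where goods may remain unsold, and it needs an additional independence axiom. For procurement, Iwasaki, Kempe, Salek and Yokoo~\cite{team} give two shill-proof mechanisms. One requires every firm to own a single element, and the other may fail to buy. They ask whether a shill-proof mechanism can always buy at a finite cost when firms own several elements.

We make three contributions. First, we prove a dichotomy for compact convex feasible sets with a fixed total demand, under separable convex bids with marginal costs in $[1,H]$. Either the market is supermodular and VCG is shill-proof, or every anonymous, individually rational and truthful mechanism has a cost ratio of $\Omega(H)$ or admits a shill gain of $\Omega(H)$. The constants depend on the feasible set, and the mechanism may be randomized. In this class of markets, supermodularity is therefore necessary for shill-proofness with any approximation factor independent of $H$. Second, we consider block bids with uncapped prices and exact balance. Here we drop the efficiency requirement of~\cite{yokoo} altogether: a deterministic, individually rational mechanism that pays only accepted bids cannot be shill-proof and clear every profile without a pivotal bidder. Third, we show that the picture changes when bids are tied to registered units, even though ownership stays private. If no firm is pivotal and each owns at most $k$ units, a weighted VCG mechanism is shill-proof with a cost ratio of at most $1+(k-1)\min\{1,\gamma^{-1}-1\}$. Here $\gamma$ bounds the supermodularity ratio from below, over a class of bids that is closed under scaling. A variant of this mechanism answers the question of~\cite{team} affirmatively in the model of that paper.

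Section~\ref{sec:mech} sets up the market. Section~\ref{sec:main} proves the two impossibility results, Theorems~\ref{thm:convex} and~\ref{thm:block}, and then the two positive results, Theorems~\ref{thm:reg} and~\ref{thm:team}. Section~\ref{sec:ex} applies them to a small auction and to DC power flow models.

\section{Mechanism framework}\label{sec:mech}

We use the reverse auction of~\cite{kk}, with a balance constraint and, until Section~\ref{sec:reg}, without a second-stage cost. There are $t$ types of supply, for instance, injections at $t$ buses. For a vector $x$, let $|x|$ be its $\ell_1$-norm, $x_+$ its positive part, and $x(T)=\sum_{\tau\in T}x_\tau$. The unit vectors are $e_\tau$. The total supply must lie in a nonempty set
\[
P\subseteq\{z\in\R^t_+ : |z|=D\},
\]
where $D>0$ is the demand. A \emph{bid} consists of a name, taken from an infinite set, and a function $b:\R^t_+\to[0,\infty]$ with $b(0)=0$. The value $\infty$ marks a supply that is not offered. True costs have the same form. A \emph{profile} $\B=\{b_l\}$ is a finite set of bids with distinct names. We write $\B+\Sh$ for the union of two profiles, and $\B_{-K}$ for $\B$ without the bids in $K$. The market objective is
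\begin{equation}\label{eq:market}
J(\B)=\min\Big\{\sum_l b_l(x_l) : \sum_l x_l\in P\Big\}.
\end{equation}
Bidder $l$ is \emph{pivotal} if $J(\B_{-l})=\infty$. A nonempty profile is \emph{competitive} if it has no pivotal bidder. These are the profiles on which VCG is well-defined.

A \emph{mechanism} for a class of bids assigns to every competitive profile from the class an allocation $(x_l)$ with $\sum_l x_l\in P$, and payments $(p_l)$. Thus, meeting the demand is part of the definition. The outcome may be random, in which case it is feasible with probability one and the payments have finite expectations. If a bid $b$ receives $(x,p)$ in the profile $\B+b$, its utility is
\[
U(b\mid\B)=\E[p-b(x)].
\]
The mechanism is \emph{individually rational} if this utility is always nonnegative. It is \emph{truthful} if a bidder with true cost $c$ cannot obtain more than $U(c\mid\B)$ by reporting another function. It is \emph{anonymous} if renaming the bids only renames the distribution of the outcome. In these definitions and the next one, all profiles submitted to the mechanism are competitive.

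\subsection{Shill bidding and cost}

A shill bidder replaces its bid by a profile $\Sh$, under any names that the other bidders do not use. It collects the payments of these bids and delivers the sum of their allocations.

\begin{definition}\label{def:gain}
The \emph{shill gain} and the \emph{cost ratio} of a mechanism are
\[
\sigma=\sup_{\B,c,\Sh}\ \E\Big[\sum_{j\in\Sh}p_j-c\Big(\sum_{j\in\Sh}x_j\Big)\Big]-U(c\mid\B),
\qquad
\alpha=\sup_{\B}\ \frac{\E\big[\sum_l b_l(x_l)\big]}{J(\B)},
\]
where the first expectation is taken in the profile $\B+\Sh$, and $0/0=1$. The mechanism is \emph{shill-proof} if $\sigma=0$.
\end{definition}

A shill-proof mechanism is truthful, since $\Sh$ may consist of one bid. The property is also called false-name-proofness~\cite{yokoo}. Coalition-proofness in~\cite{kk} requires in addition that losing bidders cannot profit from collusion. Our impossibility results hence apply to truthful coalition-proof mechanisms as well. Our positive results concern shill bidding only.

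\subsection{Supermodular markets}

The VCG mechanism solves~\eqref{eq:market} and pays $p_l=b_l(x_l)+J(\B_{-l})-J(\B)$. It is anonymous if ties are broken with a random ordering of the bids. The \emph{supermodularity ratio}~\cite{kk} is the largest $\gamma\in[0,1]$ such that
\begin{equation}\label{eq:ratio}
\gamma\sum_{l\in K}\big[J(\B_{-l})-J(\B)\big]\le J(\B_{-K})-J(\B)
\end{equation}
for all profiles $\B$ in the class and all sets $K$ with $J(\B_{-K})<\infty$. A supermodular objective has $\gamma=1$, and VCG is then shill-proof~\cite[Proposition~1 and Theorem~1(ii)]{kk}.

The set $P$ is a \emph{base polytope} if there is a submodular function $\rho$ on the subsets of $[t]=\{1,\ldots,t\}$, with $\rho(\emptyset)=0$, such that
\[
P=\{z: z([t])=\rho([t]),\ z(T)\le\rho(T)\ \text{for all } T\subseteq[t]\}.
\]
The next proposition finds a violation of supermodularity, of a special form, in every other compact convex set.

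\begin{proposition}\label{prop:gap}
Let $P$ be compact and convex, and suppose that it is not a base polytope. Then there are $z,z'\in P$ with the following property. Set $w=z-z'$ and $S=\{\tau:w_\tau>0\}$. Let $\pi_\tau=1$ if $w_\tau<0$, and $\pi_\tau=2$ otherwise. Define
\[
r_\tau=\min_{y\in P}\ \pi^\top(y-z+w_\tau e_\tau)_+,\qquad\tau\in S.
\]
Then $\Delta:=\sum_{\tau\in S}r_\tau-|w_+|>0$.
\end{proposition}

We prove this in the appendix. To interpret it, suppose that the supply $z$ is free and that additional supply is sold at the prices $\pi$. Losing the block $w_\tau e_\tau$ then costs $r_\tau$. Losing all of the blocks costs at most $|w_+|$, because the operator can move to $z'$.

\section{Limits of Shill-Proof Market Clearing}\label{sec:main}

\subsection{Convex bids}

For $H\ge1$, let $\mathcal C_H$ be the class of bids that are offered on a box $[0,\bar x]$ and have the form $b(x)=\sum_\tau b_\tau(x_\tau)$ there, where each $b_\tau$ is convex with $b_\tau(0)=0$ and slopes in $[1,H]$. Every feasible allocation of such bids costs between $D$ and $HD$. A cost ratio of $H$ is therefore attained without looking at the prices.

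\begin{theorem}\label{thm:convex}
Let $P\subseteq\{z\in\R^t_+:|z|=D\}$ be nonempty, compact and convex.
\begin{itemize}
\item[(i)] If $P$ is a base polytope, then $J$ is supermodular on $\mathcal C_H$, and VCG has $\alpha=1$ and $\sigma=0$ for every $H$.
\item[(ii)] Otherwise, there is a constant $c_P>0$ such that, for every $H$, each anonymous, individually rational and truthful mechanism for $\mathcal C_H$ satisfies
\[
\alpha\ge c_PH\qquad\text{or}\qquad\sigma\ge c_PHD.
\]
The mechanism may be randomized, and it may pay bids that it does not accept.
\end{itemize}
\end{theorem}

Part (i) follows from earlier work, and part (ii) is new. The usual route to an impossibility result identifies the payments of an efficient mechanism with those of VCG. That route is closed here, since an approximate mechanism may distort most allocations. Instead, we use the cost guarantee only on profiles where the cheapest technology can serve the whole demand, and we bound the payments by letting a bidder copy its rivals. A copying argument of this kind is used for a single item in~\cite[Lemma~1]{pan}.

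\begin{proof}
(i) The function $M(T)=D-\rho([t]\setminus T)$ is supermodular and nondecreasing, and the constraints $z(T)\ge M(T)$ describe $P+\R^t_+$, see~\cite{fujishige}. Since bids are increasing, replacing $P$ by this set does not change $J$. By~\cite[Theorem~5]{kswk}, the objective is supermodular under such constraints when every bidder offers one type at an increasing convex cost, up to a capacity. A bid in $\mathcal C_H$ is a group of such offers, and forming disjoint groups preserves supermodularity. Hence VCG is shill-proof.

(ii) Take $z,z',w,S,\pi,r_\tau$ and $\Delta$ from Proposition~\ref{prop:gap}. Dividing quantities and money by $D$, we may assume $D=1$. Choosing $y=z$ gives $r_\tau\le2w_\tau$, so $\Delta\le|w_+|\le1$. Put
\[
\epsilon=\Big(\frac{\Delta}{16t}\Big)^2,\qquad\Lambda=\epsilon^{-1/2},\qquad c_P=\frac{\epsilon^2}{2\Lambda}.
\]
Suppose that $\alpha<c_PH$ and $\sigma<c_PH$. Multiply all amounts of money by $\delta=2\Lambda/H$. The admissible slopes are now $[\delta,2\Lambda]$, and in the new units
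\begin{equation}\label{eq:small}
\delta\le\alpha\delta\le\epsilon^2,\qquad\sigma\le\epsilon^2.
\end{equation}
We use three kinds of bids:
\begin{align*}
\beta(x)&=\delta|x| &&\text{on }[0,\min(z,z')],\\
\phi(x)&=\pi^\top x &&\text{on }[0,1]^t,\\
f_{u,\lambda}(x)&=\delta|x|+\lambda|(x-u)_+| &&\text{on }[0,1]^t,\quad u\ge0,\ \lambda\in\{\epsilon,\Lambda\},
\end{align*}
where the minimum is componentwise. All of them are admissible. Write $\phi^n$ for $n$ copies of $\phi$. Every profile below contains two such copies and is thus competitive. For a profile $\A$, let $R(\A)$ be the supremum, over all $\Sh$, of the expected total payment to $\Sh$ in $\A+\Sh$.

\emph{Step 1: a bidder that completes a cheap dispatch is paid almost $R$.} Suppose that $J(\A+f_{u,\epsilon})=\delta$, and let $(x,p)$ be the outcome of $f_{u,\epsilon}$ in this profile. We claim that
\begin{equation}\label{eq:key}
\E|(x-u)_+|\le\epsilon,\qquad\E[p]\ge R(\A)-3\epsilon.
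\end{equation}
The expected total cost is at least $\epsilon\,\E|(x-u)_+|$ and at most $\alpha\delta\le\epsilon^2$, which gives the first bound. A bidder with true cost $f_{u,\epsilon}$ can deliver the allocation of any set of shill bids at a cost of at most $\delta+\epsilon$. Therefore,
\[
\E[p]\ge U(f_{u,\epsilon}\mid\A)\ge R(\A)-\delta-\epsilon-\sigma,
\]
and~\eqref{eq:small} gives the second bound.

\emph{Step 2: a profile against which $R$ is small.} Let $v_n=U(\phi\mid\beta+\phi^n)$. A bidder with true cost $\phi$ that faces $\beta+\phi^2$ can submit $m$ copies of $\phi$. By anonymity and the linearity of $\phi$, it then earns $mv_{m+1}$. Hence $mv_{m+1}\le v_2+\sigma$ for all $m$. Fix $n\ge2$ with $v_n\le\epsilon$, and let
\[
\B=\beta+\phi^n.
\]
By truthfulness for the true cost $\phi$, the outcome $(x,p)$ of any single bid against $\B$ satisfies $\E[p]\le\E[\pi^\top x]+\epsilon$.

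Now take $u=(z'-z)_+$. The bids $\beta$ and $f_{u,\epsilon}$ can supply $z'$ at cost $\delta$, so Step~1 applies with $\A=\B$. Since $\pi^\top u=|u|=|w_+|$, we obtain
\[
R(\B)-3\epsilon\le\E[p]\le\pi^\top u+2\,\E|(x-u)_+|+\epsilon\le|w_+|+3\epsilon.
\]
Consequently,
\begin{equation}\label{eq:upper}
R(\B)\le|w_+|+6\epsilon\le2.
\end{equation}

\emph{Step 3: $R$ is large when one block is missing.} For $\tau\in S$, define
\[
f^\tau=f_{w_\tau e_\tau,\Lambda},\qquad\B^\tau=\B+\{f^j:j\in S\setminus\{\tau\}\}.
\]
Consider the profile $\B^\tau+\phi^m$. Let $x^j$ be the allocation of $f^j$, and let $h=\sum_{j\ne\tau}(x^j-w_je_j)_+$. The bids $f^j$ and the $m$ new copies of $\phi$ form a set of shill bids against $\B$. By individual rationality, their expected payment is at least $\Lambda\,\E|h|$. Thus~\eqref{eq:upper} gives $\E|h|\le2\sqrt\epsilon$.

The bids $\beta$ and $f^j$, $j\neq\tau$, together supply at most $z-w_\tau e_\tau+h$. If $y\in P$ is the total supply, the $n+m$ copies of $\phi$ therefore supply at least $(y-z+w_\tau e_\tau-h)_+$. This costs them at least $r_\tau-2|h|$. By individual rationality and anonymity, the $m$ new copies are paid at least $\frac{m}{n+m}(r_\tau-4\sqrt\epsilon)$ in expectation. Letting $m\to\infty$ yields
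\begin{equation}\label{eq:lower}
R(\B^\tau)\ge r_\tau-4\sqrt\epsilon.
\end{equation}

\emph{Step 4: the blocks are paid too much in total.} Take $u=w_\tau e_\tau$. The profile $\B^\tau+f_{u,\epsilon}$ can supply $z$ at cost $\delta$, so Step~1 applies with $\A=\B^\tau$. A bidder with true cost $f^\tau$ may report $f_{u,\epsilon}$. By~\eqref{eq:key}, its expected cost is then at most $\delta+\Lambda\epsilon$. Truthfulness, \eqref{eq:key} and~\eqref{eq:lower} give
\[
U(f^\tau\mid\B^\tau)\ge r_\tau-4\sqrt\epsilon-3\epsilon-\delta-\Lambda\epsilon\ge r_\tau-9\sqrt\epsilon.
\]
The profile $\B^\tau+f^\tau=\B+\{f^j:j\in S\}$ is the same for every $\tau\in S$, and the expected payment of a bid is at least its utility. Summing over $\tau$ and using~\eqref{eq:upper}, we find
\[
\sum_{\tau\in S}r_\tau-9t\sqrt\epsilon\le R(\B)\le|w_+|+6\epsilon.
\]
It follows that $\Delta\le15t\sqrt\epsilon=15\Delta/16$, which is a contradiction.
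\end{proof}

For compact convex $P$, Theorem~\ref{thm:convex} shows that three conditions are equivalent: $P$ is a base polytope; $J$ is supermodular on every $\mathcal C_H$; and there are anonymous, individually rational, shill-proof mechanisms for $\mathcal C_H$ with cost ratio $o(H)$. Indeed, the first implies the second by part~(i), the second implies the third through VCG, and the third implies the first by part~(ii). In particular, VCG is shill-proof whenever any such mechanism has a bounded cost ratio. This supports the approach of~\cite{kk}, which tolerates a shill gain and bounds it.

\subsection{Block bids}

Many electricity markets accept mutually exclusive all-or-nothing offers. Fix any $z\in P$. A \emph{block bid} offers some of the supplies $qz/8$, $q\in\{1,\ldots,8\}$, at arbitrary nonnegative prices. We refer to $q$ as the quantity. An allocation is feasible exactly when its quantities sum to $8$. The next theorem has no assumption on the cost ratio, and it allows the mechanism to depend on names.

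\begin{theorem}\label{thm:block}
No deterministic mechanism for block bids is individually rational, pays nothing to bids that it does not accept, and is shill-proof.
\end{theorem}

The proof changes one bid at a time using weak monotonicity, in the manner of~\cite{roberts,lavi}.

\begin{proof}
Suppose that such a mechanism exists. We begin with three facts.

(a) \emph{Against fixed other bids, the payment to a bidder is bounded.} The bound is the utility of the bid that offers all quantities at price zero, because a bidder with this true cost can imitate any other bid. By individual rationality, an offer priced above the bound is never accepted. We call such a price \emph{prohibitive}.

(b) \emph{If a bidder changes its bid from $b$ to $b'$, and its quantity changes from $q$ to $q'$, then}
\[
b(q)+b'(q')\le b(q')+b'(q).
\]
This is the sum of the two truthfulness inequalities.

(c) \emph{Suppose that two bids $b$ and $b'$ offer only the quantity $8$, at prices $s<s'$, and that the remaining bids cannot meet the demand. Then $b$ is accepted.} Keep the remaining bids fixed. Exactly one of any two such bids is accepted. Assume that $b'$ beats $b$, and let $b''$ offer only the quantity $8$, at a price in $(s,s')$ and under a new name. The bid $b''$ beats $b$, since its owner would otherwise gain by submitting $b'$. The bid $b''$ loses to $b'$, since otherwise the owner of $b$, facing $b'$, would gain by submitting $b''$. But then the owner of $b$, facing $b''$, gains by submitting $b'$. This proves (c).

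Fix three names $1,2,3$. Apart from $8$, bidder $1$ will use the quantities $4$ and $5$, bidder $2$ the quantities $4$ and $6$, and bidder $3$ the quantities $3$ and $2$. The demand is met only by a single bidder, by bidders $1,2$ with $4+4$, by bidders $1,3$ with $5+3$, or by bidders $2,3$ with $6+2$. The quantity of any winner thus identifies the winning team.

Let $Y=3$, and let $X,W$ be $1,2$ in either order. We label each offer by its team. For example, the bid $(XY\!:1,\,X\!:K)$ of $X$ asks the price $1$ for its part in the team $XY$ and the price $K$ for serving the demand alone. In each profile below, every bidder is absent from some available team, so the profile is competitive.

\emph{Step 1: $X$ is paid a large amount in the team $XY$.} Start from the bids
\[
X:\ (XY\!:2,\,XW\!:2),\qquad Y:\ (XY\!:2,\,YW\!:2),\qquad W:\ (XW\!:L,\,YW\!:L),
\]
where $L>0$ is prohibitive. Then $XY$ wins. The bid of $W$ stays fixed until the end of Step~3. Change the bid of $X$ to
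\[
b_X^1=(XY\!:1,\,XW\!:2,\,X\!:K),
\]
where $K$ is prohibitive. By (b), $XY$ still wins. Next, change the bid of $Y$ to
\[
b_Y^1=(XY\!:1,\,Y\!:m),
\]
where $m\ge K+2$ is any prohibitive price. By (b), $XY$ wins again.

By (c), the bid $(X\!:m-1)$ beats $(Y\!:m-\frac12)$. By (b) applied to $Y$, it also beats $b_Y^1$, and it is paid at least $m-1$. A bidder with true cost $b_X^1$ can therefore earn $m-1-K$ against $b_Y^1$. Hence $b_X^1$ is paid at least $m-K$ for its part in $XY$.

\emph{Step 2: this remains true when $Y$ raises both of its prices.} Let $b_X^0=(XY\!:0,\,XW\!:0)$. Choose a price $K'$ that is prohibitive for $Y$ against $b_X^0$ and the bid of $W$. Note that $K$ and $K'$ do not depend on $m$. Define
\[
b_Y^2=(XY\!:K',\,Y\!:m+K'),\qquad b_X^2=(XY\!:m-K-1,\,XW\!:T),
\]
where $T$ is prohibitive for $X$ against both $b_Y^1$ and $b_Y^2$. Against $b_Y^1$, a bidder with true cost $b_X^2$ earns at least $1$ by reporting $b_X^1$. So $b_X^2$ is accepted, and the team is $XY$. If $Y$ now changes to $b_Y^2$, the team is $XY$ or $Y$. The second case would give $1+(m+K')\le m+K'$ by (b). Thus $XY$ wins, and $b_X^2$ is paid at least $m-K-1$ against $b_Y^2$.

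\emph{Step 3: the payment carries over to the team $XW$.} Against $b_Y^2$, the bid $b_X^0$ wins in the team $XW$, by the choice of $K'$. It is paid at least $m-K-1$, since its owner could report $b_X^2$. It follows that the bid $(XW\!:m-K-2)$ is accepted against $b_Y^2$, since its owner could report $b_X^0$. Keep this bid for $X$. Change the bid of $Y$ to $(Y\!:M)$ with $M=m+K'+1$, and then change the bid of $W$ to $(XW\!:0)$. By (b), $XW$ wins after each change. Hence $X$ is paid at least $m-K-2$. By truthfulness, it is paid at least as much when it bids $(XW\!:0)$.

\emph{Step 4: the shill bids.} Apply Steps 1--3 with $X=1$ and with $X=2$. We obtain a constant $C$ such that the following holds for all large $M$. If bidder $3$ offers only the quantity $8$ at price $M$, and bidders $1$ and $2$ each offer only the quantity $4$ at price zero, then each of the latter is paid at least $M-C$. Now consider a firm that can supply only the quantity $8$, at cost $M+1$, and whose sole rival is bidder $3$. By (c), it earns nothing when it bids truthfully. Under the names $1$ and $2$, it earns at least $2(M-C)-(M+1)$. This is positive for large $M$, which contradicts shill-proofness.
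\end{proof}

The proof uses both the exact balance and the absence of a price cap. If the operator may fix a reserve cost and decline to buy above it, shill-proof mechanisms are available, see~\cite[Section~4]{team}.

\subsection{Registered units}\label{sec:reg}

In both proofs above, an identity can offer any supply it likes. An operator can prevent this by tying bids to physical plants. We show that this suffices for shill-proofness, even if the operator cannot tell which identities belong to the same firm.

Let there be a finite set of registered units, each owned by one firm. An identity lists some units and bids a cost function for their outputs. A firm may divide its units among several identities, but it cannot list a unit twice or list a unit of another firm. Unlisted units produce nothing. The constraints on the outputs are arbitrary, and the objective $J$ may include an operator cost $d(x)\ge0$, which is counted in the cost ratio. We assume that the minima are attained.

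Consider a class of bids that is closed under multiplication by positive constants. Let $\gamma\in[0,1]$ satisfy~\eqref{eq:ratio} on this class. The choice $\gamma=0$ is always allowed. Set
\[
\eta=\min\{1,\gamma^{-1}-1\},\qquad a(m)=1+\eta(m-1).
\]
An identity $l$ that lists $m_l$ units receives the \emph{share} $a_l=a(m_l)$. Let $\tilde J$ be the objective evaluated at the scaled bids $b_l/a_l$. The \emph{weighted mechanism} selects a minimizer for $\tilde J$ and pays
\begin{equation}\label{eq:pay}
p_l=b_l(x_l)+a_l\big[\tilde J(\B_{-l})-\tilde J(\B)\big].
\end{equation}
For fixed shares, this is a standard weighted VCG mechanism~\cite{roberts}. The point is the dependence of the shares on the listed units.

\begin{theorem}\label{thm:reg}
Suppose that the units are registered, no firm is pivotal, and every firm owns at most $k$ units.
\begin{itemize}
\item[(i)] The weighted mechanism is individually rational and shill-proof, and it pays only accepted bids. Its cost ratio is at most $1+(k-1)\min\{1,\gamma^{-1}-1\}\le k$.
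\item[(ii)] For every $k$, there is a market in which each deterministic mechanism with these three properties has a cost ratio of at least $k$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The bracket in~\eqref{eq:pay} is nonnegative, and it vanishes if $x_l=0$. The scaled cost of any allocation lies between $1/a(k)$ times its cost and its cost. This gives all claims except shill-proofness.

Let a firm with $m$ units and true cost $c$ submit $\Sh$ against $\B$, and let $x$ be the resulting allocation. Its identities list $m_1\ge m_2\ge\cdots$ units, with $\sum_jm_j\le m$. Put
\[
\kappa_j=\frac{b_j(x_j)}{a_j},\qquad\mu_j=\tilde J(\B+\Sh_{-j})-\tilde J(\B+\Sh),\qquad\mu=\tilde J(\B)-\tilde J(\B+\Sh).
\]
Then $0\le\mu_j\le\mu$, and the firm is paid $\sum_ja_j(\kappa_j+\mu_j)$. Let $x_\Sh$ denote its outputs. We may assume $c(x_\Sh)<\infty$. The allocation $x$ is then also available when the firm bids truthfully under one identity, so its truthful utility is
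\[
a(m)\big[\tilde J(\B)-\tilde J(\B+c)\big]\ge a(m)\Big[\mu+\sum_j\kappa_j\Big]-c(x_\Sh).
\]
Since $\kappa_j\ge0$ and $a_j\le a(m)$, it remains to show that $\sum_ja_j\mu_j\le a(m)\mu$. This is immediate for one identity. If $\eta=1$, it follows from $\sum_ja_j\le m$. If $\eta<1$, then~\eqref{eq:ratio} gives $\sum_j\mu_j\le(1+\eta)\mu$, and
\[
\sum_ja_j\mu_j\le(a_1-a_2)\mu_1+a_2\sum_j\mu_j\le(a_1+\eta a_2)\mu\le(a_1+\eta m_2)\mu\le a(m)\mu.
\]

(ii) Take two groups of $k$ on-off units with additive costs and $d=0$. One whole group must run and the other must be off. Let each group belong to one firm with total cost $1$. One firm loses, and we fix the bid of the other. Now let the losing group be listed by $k$ identities, one unit each, at price zero. A finite cost ratio forces the mechanism to accept them. Their total payment is at most $1$, since the losing firm could submit these bids. So one of them is paid at most $1/k$. If its cost rises to $1/k+\epsilon$, truthfulness and individual rationality imply that it is rejected. The mechanism then incurs the cost $1$, while the optimum is at most $1/k+\epsilon$. Letting $\epsilon\to0$ proves the claim.
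\end{proof}

With registered units, the supermodularity ratio thus bounds the cost of exact shill-proofness, and we recover VCG at $\gamma=1$.

The model of~\cite{team} allows one more manipulation. There, the operator buys a set from a family $\mathcal F$ of feasible subsets of a finite ground set. Each firm owns some elements and has nonnegative additive costs. It may \emph{split} its elements among several identities. It may also \emph{self-divide} an element $e$ into pieces, each reported by a new identity that owns only this piece. The pieces jointly replace $e$ in every feasible set. The open question, stated at the end of~\cite[Section~3]{team}, is whether a mechanism can resist splitting and always buy a feasible set at a finite cost.

\begin{theorem}\label{thm:team}
In the model of~\cite{team}, there is a deterministic, individually rational mechanism that buys a feasible set with finite payments whenever no firm is pivotal, and under which no firm gains from any combination of misreporting costs, splitting and self-division.
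\end{theorem}

\begin{proof}
Call two elements \emph{in series} if they belong to the same feasible sets. Let $n(e)$ be the number of elements in series with $e$, including $e$. Use the weighted mechanism with the following shares. An identity with $m\ge2$ elements has share $m$. An identity with the single element $e$ has share $2^{-n(e)}$. The exponential factor is borrowed from the single-element mechanism of~\cite{team}. Feasibility, finiteness and individual rationality follow from~\eqref{eq:pay}.

Consider a firm with truthful share $a$, and any manipulation that gives its identities the shares $a_j$. We claim that $\sum_ja_j\le a$. If the firm owns one element $e$ and divides it into $i$ pieces, the sum is $i\,2^{-(n(e)+i-1)}\le2^{-n(e)}$. If it owns at least two elements, each contributes at most $1$ to the sum. Indeed, an element either stays in an identity with several elements, or it becomes $i\ge1$ single-element identities of total share at most $i\,2^{-i}$.

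The share of a rival changes only if the rival owns a single element that is in series with a divided element, and in that case the share decreases. Such a rival appears in no feasible set that avoids the firm. The least scaled cost $Q$ of a feasible set avoiding the firm is therefore unchanged.

Let $F$ be the set bought under the manipulation, and let $O$ be the scaled cost of the rivals' elements in $F$ under the original shares. Under the new shares, this cost is at least $O$. Since $F$ is optimal, $O\le Q$. By~\eqref{eq:pay} and the nonnegativity of the bids, identity $j$ is paid at most $a_j(Q-O)$. The firm thus receives at most $a(Q-O)$ in total. Under truthful bidding, the set corresponding to $F$ is available. The truthful utility is therefore at least $a(Q-O)$ minus the firm's true cost for that set.
\end{proof}

\section{Examples}\label{sec:ex}

We first revisit the auction of~\cite[Section~4.1]{kk}, and then identify networks to which Theorem~\ref{thm:convex}(ii) applies.

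\subsection{A simple example for Theorems~\ref{thm:block} and~\ref{thm:reg}}

The operator needs exactly $800$~MW, and one bidder offers this amount for $\$M$. A firm enters with two identities, each offering $400$~MW for free. VCG pays $\$M$ to each identity. The proof of Theorem~\ref{thm:block}, with blocks of $100$~MW, shows that any mechanism with the properties listed there would have to pay each identity at least $\$(M-C)$ for large $M$, where $C$ does not depend on $M$. The operator cannot simply reject the two small bids, because its obligation to clear other profiles determines its behavior on this one.

Now suppose that the three plants are registered, and take $\eta=1$. The firm has share $2$ when it lists both plants under one identity. It wins if its total cost is below $\$2M$, and it is then paid $\$2M$. Two identities receive at most $\$M$ each. The weighted mechanism thus removes the incentive to split by granting the firm what it could have obtained by splitting. It does not reduce the operator's bill.

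\subsection{DC power flow models}

Consider a connected lossless network with $t$ buses, positive susceptances and no parallel lines. Supply may be offered at every bus. Then
\[
P=\{z\in\R^t_+:|z|=D,\ -F_e\le\psi_e^\top(z-\ell)\le F_e\ \text{for every line }e\},
\]
where $\ell$ is the load vector, $F_e$ is a line limit, and $\psi_e$ is the vector of shift factors. On a tree, a nonempty $P$ is a translated set of flow boundaries intersected with a box. This is a base polytope~\cite{fujishige}, and Theorem~\ref{thm:convex}(i) applies.

Suppose instead that $P$ has dimension $t-1$, and that the limit of a line $e=uv$ on a cycle defines a facet. Up to scaling and an additive constant, $\psi_e$ is the vector of phase angles caused by a transfer from $u$ to $v$. This vector takes at least three values. If it took only two, every line between the two level sets would carry power in the same direction. The cycle provides such a line other than $e$, and one of its ends would be a bus other than $u$ and $v$ with a nonzero injection. On the other hand, every facet of a base polytope of dimension $t-1$ has a normal with two values. Hence $P$ is not a base polytope. A single nonredundant limit on a cycle is therefore enough for Theorem~\ref{thm:convex}(ii).

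For instance, take a triangle with equal susceptances, a unit load at bus $3$, and a limit $F<1/6$ on the line between buses $1$ and $2$. The constraint reads $-3F\le z_1-z_2\le3F$. For $z=(\frac12,\frac12,0)$ and $z'=(0,0,1)$, we have $\pi=(2,2,1)$ and $r_1=r_2=1-3F$. The gap in Proposition~\ref{prop:gap} is $\Delta=1-6F$.

\section{Conclusion}

We studied shill-proof mechanisms that must meet the demand. For compact convex feasible sets with a fixed total demand and separable convex bids, an anonymous and individually rational mechanism of this kind can have a bounded cost ratio only if the market is supermodular. For block bids with uncapped prices and exact balance, no deterministic and individually rational one that pays only accepted bids exists. Registration of units restores shill-proofness when no firm is pivotal, at a cost bounded by the supermodularity ratio and the size of the firms.

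Several questions remain. We did not optimize the constant $c_P$, and its value in our proof is too small for numerical use. We do not know whether Theorem~\ref{thm:block} extends to mechanisms that are shill-proof only in expectation, or that may buy more than the demand. Finally, the weighted mechanism does not prevent collusion between separately owned firms.

\appendix
\section{Proof of Proposition~\ref{prop:gap}}

The argument is a variant of the exchange characterization of base polytopes, see~\cite{murota}.

\begin{proof}
Suppose that $\Delta\le0$ for all $z,z'\in P$. We show that $P$ is a base polytope.

Fix $z,z'$ and $\tau\in S$. For every $y\in P$, the entries of $y-z+w_\tau e_\tau$ sum to $w_\tau$. Hence $r_\tau\ge w_\tau$. Equality holds only if, for some $y\in P$, this vector is nonnegative and is supported on the types with price $1$. Since $\sum_{\tau\in S}w_\tau=|w_+|$, the assumption $\Delta\le0$ forces equality for every $\tau\in S$. We obtain the following exchange property.

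\begin{itemize}
\item[(E)] If $z,z'\in P$ and $z_\tau>z'_\tau$, there is a nonzero $h\ge0$, supported on $\{j:z_j<z'_j\}$, such that $z-(z_\tau-z'_\tau)e_\tau+h\in P$.
\end{itemize}

Define $\rho(T)=\max_{y\in P}y(T)$. Fix an ordering of the types, and let $z$ be the lexicographically largest point of $P$. We claim that $z(T)=\rho(T)$ for every initial segment $T$ of the ordering.

Among the maximizers of $y(T)$, choose $z'$ to minimize $\sum_{j\notin T}(z'_j-z_j)_+$. Suppose that $z'_\tau>z_\tau$ for some $\tau\notin T$. Apply (E) with the two points interchanged, and take a small step from $z'$ towards the resulting point. The step stays in $P$ by convexity and does not decrease the sum over $T$. It lowers coordinate $\tau$, and it raises only coordinates that remain below those of $z$. This contradicts the choice of $z'$. Hence $z'_j\le z_j$ for all $j\notin T$.

If $z'(T)>z(T)$, then $z_\tau>z'_\tau$ for some $\tau\notin T$, since both points sum to $D$. The vector $h$ in (E) is then supported on $T$. So (E) gives a point of $P$ that is lexicographically larger than $z$. This contradiction proves the claim.

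For any sets $T$ and $T'$, choose an ordering in which $T\cap T'$ and $T\cup T'$ are initial segments. The claim gives
\[
\rho(T\cap T')+\rho(T\cup T')=z(T)+z(T')\le\rho(T)+\rho(T').
\]
Thus $\rho$ is submodular, and its base polytope contains $P$. By Edmonds' greedy theorem~\cite{edmonds}, this base polytope is the convex hull of the points that satisfy $z(T)=\rho(T)$ on all initial segments of some ordering. By the claim, these points belong to $P$. Since $P$ is convex, the two sets coincide.
\end{proof}

\end{document}
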